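# Multi-channel image reconstruction with prescribed jumps: the minimax rate and two logarithmic thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boundary function of integer smoothness $\beta$ is estimated at a point from $N$ channels in Gaussian white noise. Each channel has its own unknown constant image and background intensities. Holdai and Korostelev found the minimax rate when only the norm of the vector $\Delta$ of jumps is specified. We fix the area of the image and fix $\Delta$ itself up to the order of the channels, with $\|\Delta\|^2\le N$. The minimax risk is then of order $J^{-\beta/(\beta+1)}$ for an explicit Fisher information $J$, provided that $J\ge C(\log N)^{1+1/\beta}$. This rate can be faster than theirs by a power of $N$, with an exponent that depends on the area. The threshold is sharp: for some jumps with $J\ge c(\log N)^{1+1/\beta}$, no estimator is consistent. If the jumps are not given, one estimator attains the same rate whenever $J\ge C(\log N)^{1+\max(1/\beta,1/2)}$. The order of this threshold is also sharp.

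*Key words and phrases:* boundary fragment, multi-channel model, minimax lower bound, empirical Bayes, adaptation.

*AMS subject classification:* Primary 62G08, Secondary 62C20, 62C25.

## 1 Introduction

In the classical boundary fragment model one observes
$$dY=f\,dx+\varepsilon\,dW \tag{1.1}$$
on the unit square, where $f$ jumps across the graph of a function $\tau$ of smoothness $\beta$. The minimax rate for $\tau$ at a point is $\varepsilon^{2\beta/(\beta+1)}$; see [14].

Holdai and Korostelev [9] replaced (1.1) by $N$ channels with unit noise, a common boundary, and unknown jumps $\Delta=(\Delta_1,\dots,\Delta_N)$. For $\sqrt N\ll\|\Delta\|^2\ll N$ they obtained the rate
$$\big(N/\|\Delta\|^4\big)^{\beta/(\beta+1)}. \tag{1.2}$$
This is a worst-case rate over all jumps of a given norm, and their lower bound draws the jumps from a normal law. It leaves open how far (1.2) can be improved for any particular collection of jumps.

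We answer this question by replacing $\|\Delta\|^4/N$ with a Fisher information $J$, and we find how large $J$ must be for the answer to hold for all jumps. A threshold arises because the two parts of the problem depend on each other. The boundary is found by giving large weights to the informative channels. But to recognize those channels without losing information, one may already need the boundary to accuracy $1/\log N$. The boundaries have entropy of order $(\log N)^{1/\beta}$ at this accuracy, and the weight functions that we need have entropy of order $(\log N)^{1/2}$. Our lower bounds show that both costs are unavoidable.

The change-point counterpart of (1.2) is due to Korostelev and Lepski [13]. For change-points shared by few sequences, see [16] on detection and [17] on exact recovery of the date. The exponents in our sparse example come from the calculation behind the detection boundary of Ingster [10] and Donoho and Jin [3]. Empirical Bayes weighting of coordinates was used for classification by Greenshtein and Park [4]. We know of no earlier version of the rate or of the thresholds for boundary curves.

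Two steps of our lower bounds have close antecedents. One bounds a second moment through the overlap of two random curves, as is done for paths in [1]. The other compares a permutation prior with its i.i.d. counterpart, a problem studied by Greenshtein and Ritov [5] and Liang and Han [15]. For means bounded by $h$, the error in [15] is $O(h^4\wedge h\log^{3/2}N)$. This is too large near our thresholds, so we prove the auxiliary bound that we need.

## 2 Multi-channel model

Let $K=[0,1]^2$ and $G=\{x\in K:x_2<\tau(x_1)\}$. We observe
$$dY_j=\big(\theta_j'\mathbf 1_G+\theta_j''\mathbf 1_{K\setminus G}\big)\,dx+dW_j,\qquad j=1,\dots,N, \tag{2.1}$$
where the $W_j$ are independent standard Wiener sheets. Put $\Delta_j=\theta_j'-\theta_j''$, and write $Y(A)=(\int_A dY_j)_{j\le N}$.

Fix an integer $\beta\ge1$ and numbers $L>0$, $0<t_0<1/2$, $0<a<1$. The boundary belongs to the class $\Sigma$ of functions $\tau:[0,1]\to[t_0,1-t_0]$ whose derivative of order $\beta-1$ is $L$-Lipschitz. The target is $\tau(a)$. We write
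$$S=\int_0^1\tau,\qquad v=S(1-S),\qquad \eta=1/\log N,\qquad M=\sqrt{8\log N}.$$
Throughout, $N$ is large. The positive constants $c,C$ may depend on $\beta,L,t_0,a$, and in lower bounds also on $S$.

We call the unordered collection of jumps the *profile*. Let $\Theta(\Delta)$ be the set of all $\theta=(\theta_j',\theta_j'')_{j\le N}$ whose jump vector is a permutation of $\Delta$. For $S\in(t_0,1-t_0)$ define
$$R_N(\Delta,S)=\inf_{\hat\tau}\ \sup_{\theta\in\Theta(\Delta)}\ \sup_{\tau\in\Sigma,\ \int\tau=S}\mathbb E_{\theta,\tau}|\hat\tau-\tau(a)|.$$
The estimator of [9] does not change when the channels are relabelled or a constant is added to a channel. Any such estimator has constant risk on $\Theta(\Delta)$, so $R_N$ bounds its maximal risk over $\tau$ from below at each single $\theta$.

**Definition 2.1.** Let $\varphi$ be the standard normal density. For a finite vector $\mu$ put
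$$F(x)=\sum_j\varphi(x-\mu_j),\qquad H(x)=\sum_j\mu_j\varphi(x-\mu_j),\qquad g=H/F,\qquad \mathcal J(\mu)=\int g^2F.$$
The *information* in (2.1) is $J=J(\Delta,S)=\mathcal J(\sqrt v\,\Delta)$.

Thus $g$ is the posterior mean of a uniformly chosen coordinate of $\mu$ observed in standard normal noise. If $X\sim\mathcal N(\mu,I)$, then for every function $w$ with $\int w^2F<\infty$,
$$\mathbb E\sum_j\big(2\mu_jw(X_j)-w(X_j)^2\big)=\mathcal J(\mu)-\int(w-g)^2F. \tag{2.2}$$
Multiples of $w(x)=x$, and Jensen's inequality, give for $\mu\in\mathbb R^N$
$$\frac{\|\mu\|^4}{N+\|\mu\|^2}\le\mathcal J(\mu)\le\|\mu\|^2. \tag{2.3}$$

Theorems 3.1 and 4.1 together show that
$$R_N(\Delta,S)\asymp J^{-\beta/(\beta+1)}\quad\text{if }\ \|\Delta\|^2\le N\ \text{ and }\ J\ge C(\log N)^{1+1/\beta}. \tag{2.4}$$
By (2.3), this rate is never slower than (1.2). The next lemma evaluates it in two cases.

**Lemma 2.1.** *(a) If $\max|\Delta_j|\le B$, then $J\asymp\big((\sum\Delta_j)^2+\|\Delta\|^4\big)/N$, with constants depending on $B$.*

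*(b) Let $\lfloor N^{1-\gamma}\rfloor$ jumps equal $\sqrt{2r\log N}$ and the others vanish, where $0<\gamma<1$ and $r>0$ are fixed. Put $\rho=rS(1-S)$. Then $J=N^{\sigma+o(1)}$, where*
$$\sigma=\begin{cases}1-2\gamma+2\rho,&\rho\le\gamma/3,\\ 1-(\gamma+\rho)^2/(4\rho),&\gamma/3\le\rho\le\gamma,\\ 1-\gamma,&\rho\ge\gamma.\end{cases}$$

In the range of (2.4), therefore, (1.2) cannot be improved for any bounded profile with $\sum\Delta_j=0$. By contrast, suppose that $\lfloor\sqrt N\rfloor$ channels have jump $\sqrt{\log N}$ and the rest have none. Then (1.2) is $(\log N)^{-2\beta/(\beta+1)}$, whereas
$$R_N=N^{-S(1-S)\beta/(\beta+1)+o(1)}.$$

We shall use two further properties of $\mathcal J$. Given a level $t$, let $\mu^s$ be the subvector of coordinates with $|\mu_j|\le t$, and let $\mu^l$ be the subvector of the others. The level is $t=3M$ unless stated otherwise, and an empty vector has $\mathcal J=0$.

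**Lemma 2.2.** *Let $\mu\in\mathbb R^N$.*

*(a) For every level $t\ge3M/2$, we have $\mathcal J(\mu)\le\mathcal J(\mu^s)+\|\mu^l\|^2\le18\,\mathcal J(\mu)$.*

*(b) Fix $A>0$. If $\lambda>0$ and $1-A\eta\le\lambda^2\le1$, then $\mathcal J(\lambda\mu)\ge c(A)\,\mathcal J(\mu)$.*

Section 3 constructs the estimator. Section 4 proves the lower bound in (2.4) and the sharpness of the two thresholds. All lemmas are proved in the Appendix.

## 3 Estimation at a point

**Motivation.** A unit vector $w$ turns (2.1) into the single image $\sum w_jY_j$, with unit noise and jump $\langle w,\Delta\rangle$. We seek weights for which this jump is of order $\sqrt J$. By Lemma 2.1(b), learning them on a fixed fraction of the square can cost a power of $N$. By Lemma 2.2(b), it is safe to omit an area $O(\eta)$.

We describe two versions of the estimator together. One is given the profile and the other is not. Put
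$$\alpha=1/\beta\ \text{ in the first version},\qquad \alpha=\max(1/\beta,1/2)\ \text{ in the second}.$$
Neither version uses $S$. Below, $\epsilon\le1/4$ is a small constant depending only on $\beta$.

**Weight functions.** A small dictionary contains good weights for every profile.

**Lemma 3.1.** *There is a family $\mathcal D$ of linear spaces of functions on $\mathbb R$, each of dimension at most two, such that $\log|\mathcal D|\le C\sqrt{\log N}$ and the following holds. To each $\nu\in\mathbb R^N$ one can assign a function $w_\nu$ in one of these spaces, independently of the order of the coordinates of $\nu$. If $\mathcal J(\nu)\ge1$ and $X\sim\mathcal N(\nu,I)$, then the vector $w=(w_\nu(X_j))_{j\le N}$ is nonzero and satisfies*
$$\langle w,\nu\rangle\ge\tfrac15\sqrt{\mathcal J(\nu)}\,\|w\|$$
*with probability at least $1-e^{-c\eta\mathcal J(\nu)}-2N^{-3}$.*

**Combining the channels.** Let $T\subset[0,1]\times[t_0/2,1-t_0/2]$ be a fixed set of area at most $\eta$. We choose the weights without looking at $T$.

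Let $U_1,\dots,U_4$ be the horizontal strips in which $x_2$ ranges over $[0,\eta]$, $[\eta,2\eta]$, $[1-2\eta,1-\eta]$ and $[1-\eta,1]$, respectively. By [12], $\Sigma$ contains an $\eta$-net $\mathcal B$ in the uniform norm with $\log|\mathcal B|\le C\eta^{-1/\beta}$. For $b\in\mathcal B$ define
$$D_b^-=\{2\eta<x_2<b(x_1)-\eta\}\setminus T,\qquad D_b^+=\{b(x_1)+\eta<x_2<1-2\eta\}\setminus T,$$
$$s_b^2=\frac{|D_b^-||D_b^+|}{|D_b^-|+|D_b^+|},\qquad X^b=s_b\Big(\frac{Y(D_b^-)}{|D_b^-|}-\frac{Y(D_b^+)}{|D_b^+|}\Big).$$

A *candidate* is a unit vector of the form $(w(X_j^b))_{j\le N}$ with $b\in\mathcal B$. If the profile is given, $w$ must be a multiple of $w_{s_b\Delta}$. Otherwise $w$ may belong to any space in $\mathcal D$. Let $\hat w$ be the candidate whose inner product with
$$V=\eta^{-1}\big(Y(U_1)-Y(U_4)\big)$$
is largest. If there is no candidate, take any unit vector. Put
$$\hat\theta'=\eta^{-1}\langle\hat w,Y(U_2)\rangle,\qquad \hat\theta''=\eta^{-1}\langle\hat w,Y(U_3)\rangle,\qquad \hat\rho=\hat\theta'-\hat\theta''.$$
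When $\hat\rho>0$, define the combined image on $T$ by
$$Z(A)=\hat\rho^{-1}\Big(\langle\hat w,Y(A)\rangle-\tfrac12(\hat\theta'+\hat\theta'')|A|\Big),\qquad A\subset T.$$

**Lemma 3.2.** *There is $c_0>0$ with the following property. Suppose that $J\ge C_1(\log N)^{1+\alpha}$ with $C_1$ large enough. Then there is an event $E_T$, determined by the observations outside $T$, such that $\mathbb P(E_T)\ge1-Ce^{-cJ\eta}-2N^{-3}$. On $E_T$ we have $\hat\rho\ge\sqrt{c_0J}$ and, conditionally on those observations,*
$$dZ=\big(s'\mathbf 1_G+s''\mathbf 1_{K\setminus G}\big)dx+\hat\rho^{-1}dW\ \text{ on }T,\qquad |s'-\tfrac12|\le\epsilon,\quad |s''+\tfrac12|\le\epsilon, \tag{3.1}$$
*where $dW$ is a standard white noise.*

**The estimator.** Put $\delta_0=\eta^{1/\beta}$, $\kappa=t_0\eta^{1-1/\beta}/4$ and $I_0=[a-\delta_0,a+\delta_0]$. Let $\mathcal P$ be the set of polynomials
$$q(x_1)=\epsilon\kappa\sum_{i<\beta}k_i\Big(\frac{x_1-a}{\delta_0}\Big)^i,\qquad k\in\mathbb Z^\beta,$$
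that map $I_0$ into $[3t_0/4,1-3t_0/4]$. Since all norms on polynomials of degree less than $\beta$ are equivalent, $|\mathcal P|\le C(\log N)^\beta$. Each tube
$$T_q=\{x:\ x_1\in I_0,\ |x_2-q(x_1)|\le\kappa\}$$
has area $t_0\eta$. Apply the preceding construction to each tube, obtaining $\hat\rho_q$ and $Z_q$.

Let $T_q^-$ and $T_q^+$ be the parts of $T_q$ below and above the graph of $q$. Choose $\hat q\in\mathcal P$ to maximize the score
$$\lambda_q^*=\frac{Z_q(T_q^-)-Z_q(T_q^+)}{2\delta_0\kappa}.$$

Within each tube we use a local maximum likelihood estimator of the kind used in [9, 14]. Put $\delta=\hat\rho_q^{-2/(\beta+1)}$ and $I=[a-\delta,a+\delta]$. Consider the polynomials
$$p(x_1)=\delta^\beta\sum_{i<\beta}k_i\Big(\frac{x_1-a}{\delta}\Big)^i,\qquad k\in\mathbb Z^\beta,$$
that satisfy $|p-q|\le\kappa$ on $I$. Let $\hat p_q$ maximize
$$\mathcal L(p)=Z_q\big(\{x\in T_q:\ x_1\in I,\ x_2<p(x_1)\}\big).$$
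If $\hat\rho_q\le0$, or $\delta>\delta_0$, or no such polynomial exists, put $\hat p_q=1/2$. In the first of these cases also put $\lambda_q^*=-\infty$. The estimator is $\tau_N^*=\hat p_{\hat q}(a)$.

**Theorem 3.1.** *There are constants $C_1,C_2$ such that, for all large $N$,*
$$\mathbb E_{\theta,\tau}|\tau_N^*-\tau(a)|\le C_2\,J^{-\beta/(\beta+1)}$$
*whenever $\tau\in\Sigma$, $\|\Delta\|^2\le N$ and $J\ge C_1(\log N)^{1+\alpha}$. Here $\alpha=1/\beta$ if the profile is given, and $\alpha=\max(1/\beta,1/2)$ if it is not.*

*Proof.* We first show that the selected tube contains the boundary. If $s'=1/2$ and $s''=-1/2$ in (3.1), the mean of the score is
$$\lambda_q=\frac1{2\delta_0}\int_{I_0}\big(1-|q-\tau|/\kappa\big)_+\,dx_1.$$
On $E_{T_q}$ the conditional mean is therefore within $2\epsilon$ of $\lambda_q$, and the conditional variance is at most $C/(J\eta)$. Let $E$ be the event that all $E_{T_q}$ occur and $|\lambda_q^*-\lambda_q|\le3\epsilon$ for all $q$. Then
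$$\mathbb P(E^c)\le C(\log N)^\beta\big(e^{-cJ\eta}+N^{-3}\big)\le C/J. \tag{3.2}$$
The last step uses $J\le N$ and $\log N\le J^{\beta/(\beta+1)}$, the latter giving $J\eta\ge J^{1/(\beta+1)}$.

We have $\delta_0^\beta=\eta=o(\kappa)$. Rounding the Taylor polynomial of $\tau$ at $a$ thus gives $q_0\in\mathcal P$ with $|q_0-\tau|\le\beta\epsilon\kappa$ on $I_0$. On $E$ it follows that $\lambda_{\hat q}\ge1-(\beta+6)\epsilon$. By Markov's inequality, $|\hat q-\tau|\le2(\beta+6)\epsilon\kappa$ on at least half of $I_0$.

By the Remez inequality, a polynomial of degree less than $\beta$ that is bounded by one on half of an interval is bounded by a constant $C_\beta$ on the whole interval. Apply this to a multiple of $\hat q-q_0$. For small $\epsilon$ we find that, on $E$,
$$\hat q\in\mathcal P_\tau:=\{q\in\mathcal P:\ |q-\tau|\le\kappa/2\text{ on }I_0\}.$$
The set $\mathcal P_\tau$ is not random and has at most $C$ elements.

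Now fix $q\in\mathcal P_\tau$, condition on the observations outside $T_q$, and suppose that $E_{T_q}$ occurs. If $C_1\ge1/c_0$, then $\delta^{\beta+1}\le1/(c_0J)\le\delta_0^{\beta+1}$. Rounding the Taylor polynomial gives a grid polynomial $p_0$, with coefficient vector $k^0$, such that $|p_0-\tau|\le(L+\beta)\delta^\beta$ on $I$. This bound is at most $\kappa/2$, so $p_0$ is admissible.

Let $d$ denote the $L_1(I)$ distance. By (3.1), the mean of $\mathcal L(p)-\mathcal L(\tau)$ lies between $-d(p,\tau)$ and $-d(p,\tau)/4$. Also $d(p,p_0)=\delta^{\beta+1}n(k-k^0)$, where
$$n(k)=\int_{-1}^1\Big|\sum_i k_it^i\Big|\,dt$$
is a norm on $\mathbb R^\beta$. Write $n=n(k-k^0)$. The normal variable $\mathcal L(p)-\mathcal L(p_0)$ has variance $\delta^{2(\beta+1)}n$ and mean at most
$$-\tfrac14d(p,p_0)+\tfrac54d(p_0,\tau)\le-\delta^{\beta+1}\big(\tfrac n4-\tfrac52(L+\beta)\big).$$
Hence $\mathbb P(\hat p_q=p)\le e^{-n/128}$ whenever $n\ge20(L+\beta)$. Summing over the lattice gives
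$$\mathbb E\big[|\hat p_q(a)-\tau(a)|\,\mathbf 1(E_{T_q})\big]\le C(c_0J)^{-\beta/(\beta+1)}. \tag{3.3}$$
Finally,
$$|\tau_N^*-\tau(a)|\le\mathbf 1(E^c)+\sum_{q\in\mathcal P_\tau}|\hat p_q(a)-\tau(a)|\,\mathbf 1(E_{T_q}),$$
and (3.2) and (3.3) complete the proof. □

## 4 Lower bounds

Fix $S\in(t_0,1-t_0)$. All boundaries in this section have integral $S$. Let $d_1$ be the $L_1[0,1]$ distance, and put $u_\tau=(\mathbf 1_G-S)/\sqrt v$. Then
$$\|u_\tau\|_2=1,\qquad \|u_\tau-u_{\tau'}\|_2^2=d_1(\tau,\tau')/v. \tag{4.1}$$

Let $m$ be a bounded random vector in $\mathbb R^N$. Denote by $\mathbb P_\tau$ the law of (2.1) when channel $j$ has intensity $m_ju_\tau$. The jumps are then $m/\sqrt v$, and the information is $J=\mathcal J(m)$. With $\xi\sim\mathcal N(0,I)$ independent of $m$, define
$$\mathcal J^*(m)=\mathbb E\big\|\mathbb E[m\mid m+\xi]\big\|^2.$$

**Lemma 4.1.** *The total variation distance between $\mathbb P_\tau$ and $\mathbb P_{\tau'}$ is at most $\big(\mathcal J^*(m)\,d_1(\tau,\tau')/v\big)^{1/2}$.*

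Fix a smooth function $\psi$ supported in $(-1/2,1/2)$, with $\int\psi=0$, $\psi(0)>0$, $|\psi|\le1$ and $|\psi^{(\beta)}|\le1$. Suppose that $\mathcal J^*(m)\le B$, where $B\ge1$. Take
$$\tau_0\equiv S,\qquad \tau_1(x_1)=S+\gamma\delta^\beta\psi\Big(\frac{x_1-a}\delta\Big),\qquad \delta=\gamma B^{-1/(\beta+1)}.$$
For a small constant $\gamma$, both functions belong to $\Sigma$ and have integral $S$, and the bound in Lemma 4.1 is at most $1/2$. Every estimator therefore satisfies
$$\max_{i=0,1}\mathbb P_{\tau_i}\big(|\hat\tau-\tau_i(a)|\ge cB^{-\beta/(\beta+1)}\big)\ge1/4. \tag{4.2}$$

**A bound for every profile.**

**Lemma 4.2.** *Let $m$ be a uniform random permutation of a finite vector $\mu$, and put $\ell=\max\mu_j-\min\mu_j$. Then $\mathcal J^*(m)\le\mathcal J(\mu)+2e^2\ell^2$.*

**Theorem 4.1.** *For all large $N$ and every $\Delta\in\mathbb R^N$,*
$$R_N(\Delta,S)\ge c\,(J+\log N)^{-\beta/(\beta+1)}.$$

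*Proof.* Let $m$ be a uniform permutation of $\mu=\sqrt v\Delta$. Revealing where each coordinate of $\mu^l$ has been placed can only increase the second moment of the posterior mean. The other coordinates remain uniformly permuted. Lemmas 4.2 and 2.2(a) give
$$\mathcal J^*(m)\le\|\mu^l\|^2+\mathcal J(\mu^s)+2e^2(6M)^2\le18J+C\log N.$$
Apply (4.2). □

**The first threshold.** The remaining two theorems use profiles of the following kind. Put $h=\lfloor\frac12\sqrt{\log N}\rfloor$, and let $\mathcal I$ be the set of integers in $[h/2,h]$.

**Lemma 4.3.** *Suppose that, for each $i\in\mathcal I$, exactly $k_i\le N^{3/5}e^{-i^2/2}$ coordinates of $\mu\in\mathbb R^N$ equal $i$, and that all other coordinates vanish. Then*
$$\mathcal J(\mu)\asymp\frac{\log N}N\sum_{i\in\mathcal I}k_i^2e^{i^2}.$$

**Theorem 4.2.** *There are vectors $\Delta^{(N)}$ with $\|\Delta^{(N)}\|^2\le N$ such that*
$$J(\Delta^{(N)},S)\ge c(\log N)^{1+1/\beta}\qquad\text{and}\qquad\liminf_{N\to\infty}R_N(\Delta^{(N)},S)>0.$$

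*Proof.* We construct two priors, with separated values of $\tau(a)$, under both of which the observations resemble pure noise.

Let $\chi$ be a fixed rescaled copy of $\psi$, centred at $a$ and supported in $[0,1]$. Choose it so that $\chi(a)>0$, $|\chi^{(\beta)}|\le L/2$ and $|\chi|\le\frac12\min(S-t_0,1-t_0-S)$. For an integer $i_*$ to be chosen, put $n_i=4^{i_*}2^{-i}$, $0\le i\le i_*$. Define
$$\tau_\pm=S\pm\chi+\sum_{i=0}^{i_*}\sum_{l=1}^{n_i}\omega_{il}\psi_{il},\qquad \psi_{il}(x_1)=\frac L8\,2^{-i/2}n_i^{-\beta}\,\psi\big(n_ix_1-l+\tfrac12\big),$$
where the $\omega_{il}$ are independent symmetric signs. The random sum has integral zero, and its derivative of order $\beta$ is at most $L/2$ in absolute value. It tends to zero uniformly as $i_*\to\infty$. For large $i_*$, therefore, $\tau_\pm\in\Sigma$ and $\tau_\pm(a)=S\pm\chi(a)+o(1)$.

Let $\tau,\tau'$ be independent draws from one of these priors. Fix a level $i$, and condition on $\tau'$ and on the signs of $\tau$ at the other levels. Consider the $l$-th cell of length $1/n_i$. By the triangle inequality, at least one of the two values of $\omega_{il}$ makes the integral of $|\tau-\tau'|$ over that cell at least $\|\psi_{il}\|_1$. These signs are independent, so Hoeffding's inequality gives
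$$\mathbb P\big(d_1(\tau,\tau')<z_i\big)\le e^{-n_i/8},\qquad z_i=\frac{n_i}4\|\psi_{i1}\|_1=\frac{L\|\psi\|_1}{32}\,2^{-i/2}n_i^{-\beta}. \tag{4.3}$$
Choose $i_*$ as large as possible subject to $2h^2z_0\ge1$. Then $n_0\asymp(\log N)^{1/\beta}$ and $2h^2z_i\ge2^{i/2}$.

Put $D=n_0/32$ and $k=\lfloor\sqrt{DN}e^{-h^2/2}\rfloor$. Let $\sqrt v\Delta^{(N)}$ have $k$ coordinates equal to $h$ and the rest zero. Then $\|\Delta^{(N)}\|^2\le N$, and Lemma 4.3 gives $J\asymp(\log N)^{1+1/\beta}$. Let $m$ be a uniform permutation of $\sqrt v\Delta^{(N)}$, independent of the boundary.

Let $\Lambda$ be the likelihood ratio of the resulting mixture with respect to pure noise, and let $\mathbb E_*$ denote expectation under pure noise. If $m'$ is an independent copy of $m$, then
$$\mathbb E_*\Lambda^2=\mathbb E\exp\big(\langle m,m'\rangle\langle u_\tau,u_{\tau'}\rangle\big).$$
The variable $\langle m,m'\rangle/h^2$ is hypergeometric. By [8, Theorem 4], its moment generating function is at most that of the binomial law with parameters $k$ and $k/N$. By (4.1) and $v\le1/4$, we also have $\langle u_\tau,u_{\tau'}\rangle\le1-2d_1(\tau,\tau')$. Consequently
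$$\mathbb E_*\Lambda^2\le\mathbb E\exp\big(De^{-2h^2d_1(\tau,\tau')}\big).$$

Split this expectation at the points $z_0<\dots<z_{i_*}$. For $i\ge1$ we have $\exp(-2^{(i-1)/2})\le2^{1-i}$. Thus the exponent is at most $n_i/16$ when $z_{i-1}\le d_1<z_i$, and at most $n_0/16$ when $d_1<z_0$. By (4.3),
$$\mathbb E_*\Lambda^2\le\sum_{i=0}^{i_*}e^{-n_i/16}+\exp\big(4^{i_*}e^{-2^{i_*/2}}\big)\longrightarrow1.$$
Both mixtures therefore approach pure noise in total variation. It follows that $R_N\ge\chi(a)-o(1)$. □

**Remark 4.1.** Multiply the number of active channels in this example by a sufficiently large constant. By Lemma 4.3 and (2.4), the minimax risk falls from constant order to order $1/\log N$.

**The second threshold.** For $\beta\le2$, Theorem 4.2 shows that both conditions in Theorem 3.1 are of the right order. For $\beta>2$, ignorance of the profile has a further cost.

**Theorem 4.3.** *Let $(\log N)^{5/4}\le J_N\le c_1(\log N)^{3/2}$, where $c_1>0$ is a sufficiently small constant. For all large $N$, every estimator satisfies*
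$$\sup\ J^{\beta/(\beta+1)}\,\mathbb E_{\theta,\tau}|\hat\tau-\tau(a)|\ \ge\ c\Big(\frac{(\log N)^{3/2}}{J_N}\Big)^{\beta/(\beta+1)}.$$
*The supremum is over all $\tau\in\Sigma$ with integral $S$ and all $\theta$ with $\|\Delta\|^2\le N$ and $J\ge J_N$.*

*Proof.* Let $p=C_3J_N/(\log N)^{3/2}$, where $C_3$ is a large constant and $c_1\le1/C_3$. Form a random set $A$ by including each element of $\mathcal I$ independently with probability $p$. Given $A$, let the $m_j$ be independent. Each takes the value $i\in A$ with probability $\pi_i=N^{-1/2}e^{-i^2/2}$, and is zero otherwise.

We have $p|\mathcal I|\to\infty$ and $N\pi_i\ge N^{3/8}$. With probability tending to one, therefore, $|A|\ge p|\mathcal I|/2$ and each $i\in A$ occurs between $N\pi_i/2$ and $2N\pi_i$ times. On this event $\|m\|^2/v\le N$, and Lemma 4.3 gives
$$\mathcal J(m)\ge cp(\log N)^{3/2}\ge J_N. \tag{4.4}$$

We now show that $\mathcal J^*(m)$ is smaller than this by a factor of order $p$. The function $\Psi(t)=\mathbb E\|\mathbb E[m\mid\sqrt t\,m+\xi]\|^2$ is nondecreasing. By the identity of [6], the Kullback–Leibler divergence of the law of $\sqrt t\,m+\xi$ from $\mathcal N(0,I)$ equals $\frac12\int_0^t\Psi$. By Jensen's inequality, this divergence is at most $\log\mathbb Ee^{t\langle m,m'\rangle}$, where $(A',m')$ is an independent copy of $(A,m)$. Taking $t=1+\eta$ gives
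$$\mathcal J^*(m)=\Psi(1)\le\frac2\eta\log\mathbb E\,e^{(1+\eta)\langle m,m'\rangle}.$$
Since $\eta h^2\le1/4$,
$$\mathbb E\big[e^{(1+\eta)\langle m,m'\rangle}\mid A,A'\big]\le\exp\Big(N\sum_{i\in A,\,i'\in A'}\pi_i\pi_{i'}e^{(1+\eta)ii'}\Big)\le\exp\Big(\sum_{i'\in A'}b_{i'}\Big),$$
where $b_{i'}=2\sum_{i\in A}e^{-(i-i')^2/2}$.

We have $b_{i'}\le6$ and $\sum_{i'\in\mathcal I}b_{i'}\le6|A|$. Averaging over $A'$ gives at most $e^{Cp|A|}$. Averaging this over $A$ gives at most $e^{Cp^2|\mathcal I|}$. Hence
$$\mathcal J^*(m)\le B:=CJ_N^2/(\log N)^{3/2},$$
and $B\ge1$.

Apply (4.2) and discard the values of $m$ outside the event on which (4.4) was proved. For some remaining value and one of the two boundaries, the error is at least $cB^{-\beta/(\beta+1)}$ with probability at least $1/5$. Multiplying by $J^{\beta/(\beta+1)}\ge J_N^{\beta/(\beta+1)}$ proves the theorem. □

**Remark 4.2.** The thresholds are sharp as conditions that must serve for all profiles. Particular profiles may need less information. For example, the estimator of [9] is consistent throughout the range of (1.2), however slowly $\|\Delta\|^4/N$ grows.

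## 5 Appendix

*Proof. (Lemma 2.1)* (a) Put $\mu=\sqrt v\Delta$. The lower bound follows from (2.3) and from (2.2) with constant $w$. For the upper bound, the inequalities
$$|H/\varphi|\le\Big|\sum\mu_j\Big|+C\|\mu\|^2e^{(B+1)|x|},\qquad F/\varphi\ge cNe^{-B|x|}$$
can be inserted into $\int H^2/F$.

(b) Put $k=\lfloor N^{1-\gamma}\rfloor$ and $u=\sqrt{2\rho\log N}$. Then
$$J\asymp u^2\int\min\Big\{\frac{k^2\varphi(x-u)^2}{N\varphi(x)},\ k\varphi(x-u)\Big\}\,dx.$$
Substitute $x=y\sqrt{2\log N}$. Laplace's method gives
$$\sigma=\max_y\min\big\{1-2\gamma+2\rho-(y-2\sqrt\rho)^2,\ 1-\gamma-(y-\sqrt\rho)^2\big\}.$$
The first expression is the smaller one exactly when $y\le y_*=(\gamma+\rho)/(2\sqrt\rho)$. In the three stated cases, the maximum is attained at $2\sqrt\rho$, $y_*$ and $\sqrt\rho$, respectively. □

*Proof. (Lemma 2.2)* (a) Write $F=F_s+F_l$ and $H=H_s+H_l$ according to the split. The Cauchy–Schwarz inequality gives $H^2/F\le H_s^2/F_s+H_l^2/F_l$ and $\int H_l^2/F_l\le\|\mu^l\|^2$. This proves the first inequality.

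For the second, we use an argument of Jiang and Zhang [11]. Put $r_i(x)=\varphi(x-\mu_i)/F(x)$. By Jensen's inequality, for every $j$,
$$e^{(g(x)-x)^2/2}\le\sum_ir_i(x)e^{(\mu_i-x)^2/2}=\frac N{\sqrt{2\pi}F(x)}\le Ne^{(x-\mu_j)^2/2}.$$
Thus $|g(\mu_j+\xi_j)-\mu_j|\le M/2+2|\xi_j|$. If $|\mu_j|\ge3M/2$ and $M\ge8$, it follows that $\mathbb Eg(\mu_j+\xi_j)^2\ge\mu_j^2/4$. Summing over these coordinates gives $\|\mu^l\|^2\le4\mathcal J(\mu)$.

Next, $|H_s|\le tF_s$ implies
$$\frac{H_s^2}{F_s}\le\frac{H_s^2}F+t^2F_l\le\frac{2H^2}F+\frac{2H_l^2}{F_l}+t^2F_l.$$
Integration gives $\mathcal J(\mu^s)\le2\mathcal J(\mu)+3\|\mu^l\|^2\le14\mathcal J(\mu)$.

(b) Apply (a) to $\mu$ at level $3M$ and to $\lambda\mu$ at level $3\lambda M$. This reduces the claim to $\mu^s$. Let $n$ be the number of its coordinates, and put $\Psi(t)=\mathcal J(\sqrt t\,\mu^s)/t$.

Let $m_1$ be a uniformly chosen coordinate of $\mu^s$, and let $M_2,M_3$ be its conditional central moments given $\sqrt t\,m_1+\xi_1$. Then $\Psi(t)=\|\mu^s\|^2-n\mathbb EM_2$. By [7, Proposition 9],
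$$\Psi'=n\,\mathbb EM_2^2,\qquad \Psi''=n\,\mathbb E(M_3^2-2M_2^3).$$
Since $|M_3|\le6M\cdot M_2$, we have $\Psi''\le36M^2\Psi'$.

Put $s=1-\lambda^2\le A\eta$. Gronwall's inequality gives $\Psi'(t)\le e^{288A}\Psi'(t-s)$. Therefore
$$\Psi(1)-\Psi(1-s)\le e^{288A}\big(\Psi(1-s)-\Psi(1-2s)\big)\le e^{288A}\Psi(1-s),$$
which proves (b). □

*Proof. (Lemma 3.1)* The convex $1$-Lipschitz functions on $[-1,1]$ that vanish at zero have entropy $O(\varepsilon^{-1/2})$ in the uniform norm [2]. After rescaling, the convex $3M$-Lipschitz functions on $[-4M,4M]$ that vanish at zero have a $1/10$-net $\mathcal C$ with $\log|\mathcal C|\le CM$.

Let $\mathcal D$ consist of the line spanned by $x\mathbf 1(|x|>2M)$ and of the spaces
$$\big\{(A_0+A_1x)\,e^{f_1(x)-f_2(x)}\,\mathbf 1(|x|\le4M):\ A_0,A_1\in\mathbb R\big\},\qquad f_1,f_2\in\mathcal C.$$

Write $X=\nu+\xi$. For a weight vector $w$ put $Q=2\langle w,\nu\rangle-\|w\|^2$. If $Q>0$, then $w\ne0$ and $\langle w,\nu\rangle\ge\sqrt Q\,\|w\|$. Put $B=\mathcal J(\nu^s)+\|\nu^l\|^2$, so that $B\ge\mathcal J(\nu)$. It suffices to obtain $Q\ge B/25$.

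*Case 1: $\|\nu^l\|^2\ge B/20$.* Take $w_\nu(x)=x\mathbf 1(|x|>2M)$. Then
$$Q=\sum_j(\nu_j^2-\xi_j^2)\,\mathbf 1(|X_j|>2M).$$
With probability at least $1-2N^{-3}$, all $|\xi_j|\le M$. On this event every term is nonnegative, and each coordinate of $\nu^l$ contributes at least $8\nu_j^2/9$. Hence $Q\ge B/25$.

*Case 2: $\|\nu^l\|^2<B/20$.* Let $F$ and $g$ correspond to $\nu^s$. Then $g=\Lambda'/\Lambda$, where $\Lambda(x)=\sum e^{\nu_jx-\nu_j^2/2}$ and the sum is over $\nu^s$.

If $\nu^s$ has both positive and negative coordinates, then $\Lambda'$ has a zero $x_0$, and
$$\Lambda'(x)=(x-x_0)\Gamma(x),\qquad \Gamma(x)=\int_0^1\Lambda''\big(x_0+t(x-x_0)\big)\,dt.$$
Otherwise put $\Gamma=|\Lambda'|$, so that $\Lambda'=\pm\Gamma$. In either case, $\Gamma$ and $\Lambda$ are positive mixtures of functions $e^{sx}$ with $|s|\le3M$. Their logarithms are therefore convex and $3M$-Lipschitz.

Approximate these logarithms, up to additive constants, by elements of $\mathcal C$. This gives a function $w_\nu$ in one of our spaces with $|w_\nu-g|\le|g|/2$ on $[-4M,4M]$. In particular, $|w_\nu|\le9M/2$ everywhere.

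Let $Q^s$ be the contribution of $\nu^s$ to $Q$. By (2.2),
$$\mathbb EQ^s\ge\tfrac34\mathcal J(\nu^s)-18M^2N^{-3}.$$
The summands of $Q^s$ are independent and bounded by $11M|w_\nu(X_j)|\le CM^2$. Their variances sum to at most $CM^2\mathcal J(\nu^s)$. By Bernstein's inequality, $Q^s\ge\mathcal J(\nu^s)/2$ with probability at least $1-e^{-c\eta B}$.

Each coordinate of $\nu^l$ contributes at least $-6\nu_j^2$. On the same event, therefore,
$$Q\ge\tfrac{19}{40}B-\tfrac6{20}B\ge B/25.\qquad\square$$

*Proof. (Lemma 3.2)* Choose $b\in\mathcal B$ within $\eta$ of $\tau$. Then $D_b^-\subset G$ and $D_b^+\subset K\setminus G$, and each of these inclusions omits an area of at most $5\eta$. Hence
$$X^b\sim\mathcal N(s_b\Delta,I),\qquad v(1-C\eta)\le s_b^2\le v.$$
By Lemmas 2.2(b) and 3.1, some candidate $w^*$ satisfies $\langle w^*,\Delta\rangle\ge2c_2\sqrt J$, except with probability $e^{-cJ\eta}+2N^{-3}$. The constant $c_2>0$ does not depend on $C_1$.

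The vector $V$ equals $\Delta+\sqrt{2/\eta}\,\zeta$, where $\zeta$ is standard normal and independent of the candidates. The candidates lie in at most $\exp(C(\log N)^\alpha)$ subspaces of dimension at most two. Thus
$$\mathbb P\Big(\sup_w|\langle w,\zeta\rangle|>t\Big)\le\exp\big(C(\log N)^\alpha-t^2/2\big).$$
Take $t=c_2\sqrt{J\eta/8}$. For large $C_1$ this probability is at most $e^{-cJ\eta}$. Outside the two exceptional events,
$$\rho:=\langle\hat w,\Delta\rangle\ge\langle w^*,\Delta\rangle-2t\sqrt{2/\eta}\ge c_2\sqrt J.$$

Given $\hat w$, the errors $\hat\theta'-\langle\hat w,\theta'\rangle$ and $\hat\theta''-\langle\hat w,\theta''\rangle$ are centred normal with variance $1/\eta$. Both are at most $\epsilon\rho/2$ in absolute value, except with probability $4e^{-cJ\eta}$. Let $E_T$ be the complement of all these exceptional events.

On $E_T$ we have $\hat\rho\ge\rho/2$, and
$$s'-\tfrac12=\frac{\langle\hat w,\theta'\rangle-\hat\theta'}{\hat\rho},\qquad s''+\tfrac12=\frac{\langle\hat w,\theta''\rangle-\hat\theta''}{\hat\rho}.$$
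This gives the bounds in (3.1), with $c_0=c_2^2/4$. No observation in $T$ has been used, so $\sum\hat w_j\,dW_j$ is conditionally a standard white noise on $T$. □

*Proof. (Lemma 4.1)* Join $u_\tau$ to $u_{\tau'}$ by a shortest arc $u_t$, $0\le t\le\vartheta$, of unit speed on the unit sphere of $L_2(K)$. By (4.1), $\vartheta\le\frac\pi2\sqrt{d_1(\tau,\tau')/v}$.

Put $X_t=(\int u_t\,dY_j)_{j\le N}$ and $\Lambda(x)=\mathbb E\,e^{\langle m,x\rangle-\|m\|^2/2}$. The mixture with intensities $m_ju_t$ has likelihood ratio $\Lambda(X_t)$ with respect to pure noise. Under pure noise, $X_t$ and $dX_t/dt$ are independent standard normal vectors. Moreover, $\nabla\log\Lambda(x)=\mathbb E[m\mid m+\xi=x]$. Hence
$$\mathbb E_*\Big(\frac d{dt}\sqrt{\Lambda(X_t)}\Big)^2=\frac14\,\mathbb E_*\big[\Lambda(X_t)\,\|\nabla\log\Lambda(X_t)\|^2\big]=\frac14\mathcal J^*(m).$$
Integration along the arc bounds the $L_2$ norm of $\sqrt{\Lambda(X_\vartheta)}-\sqrt{\Lambda(X_0)}$ by $\vartheta\sqrt{\mathcal J^*(m)}/2$. This norm dominates the total variation distance. □

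*Proof. (Lemma 4.2)* We may assume that $\ell>0$. Write $m_j=\mu_{\pi(j)}$ and $X=m+\xi$. Put $\varphi_i(x)=\varphi(x-\mu_i)$ and $r_i=\varphi_i/F$. Partition the line into intervals $I$ of length $1/\ell$, and set
$$a_{il}(I)=\int_I\varphi_i\varphi_l/F.$$
For $j\ne k$, with $i=\pi(j)$ and $l=\pi(k)$, define
$$c_{jk}=\sum_I\mathbf 1(X_j\in I,\ X_k\in I)\,\frac{r_l(X_j)\,r_i(X_k)}{a_{il}(I)},\qquad U_j=m_j+\sum_{k\ne j}c_{jk}(m_k-m_j).$$
The product $c_{jk}\,\varphi_i(X_j)\varphi_l(X_k)$ is unchanged when $i$ and $l$ are exchanged, while $m_k-m_j$ changes sign. Therefore $\mathbb E[U_j\mid X]=\mathbb E[m_j\mid X]$, and
$$\mathcal J^*(m)\le\sum_j\mathbb EU_j^2.$$

Given $\pi$ and $X_j$, the variables $c_{jk}$, $k\ne j$, are independent with means $r_l(X_j)$. The conditional mean of $U_j$ is thus $g(X_j)$. Also,
$$\mathbb E[c_{jk}^2\mid\pi]=\sum_I\frac{\int_Ir_l^2\varphi_i\,\int_Ir_i^2\varphi_l}{a_{il}(I)^2}\le\sum_I\sup_Ir_l\,\sup_Ir_i\le e^2\ell\int r_ir_l.$$
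The last step uses $|(\log r_i)'|=|\mu_i-g|\le\ell$. Summing means and variances, we obtain
$$\sum_j\mathbb EU_j^2\le\mathcal J(\mu)+e^2\ell\int\sum_{i,l}(\mu_i-\mu_l)^2r_ir_l.$$
The inner sum is twice the posterior variance, that is, $2g'$. Since $\int g'=\ell$, the lemma follows. □

*Proof. (Lemma 4.3)* For $x\le2h$,
$$\frac{F(x)}{N\varphi(x)}\le1+N^{-2/5}\sum_{i\in\mathcal I}e^{2hi-i^2}\le1+hN^{-2/5}e^{h^2}\le2.$$
Also $H(x)^2\ge\sum_ii^2k_i^2\varphi(x-i)^2$, and $\int_{-\infty}^{2h}\varphi(x-i)^2/\varphi(x)\,dx\ge e^{i^2}/2$. These bounds give the lower estimate.

For the upper estimate, $F\ge N\varphi/2$ everywhere. Hence
$$\mathcal J(\mu)\le\frac{2h^2}N\sum_{i,i'}\big(k_ie^{i^2/2}\big)\big(k_{i'}e^{i'^2/2}\big)e^{-(i-i')^2/2}\le\frac{6h^2}N\sum_ik_i^2e^{i^2}.\qquad\square$$
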